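# Optimal Time Exponents for PINN Errors in the Heat-Wave System Differ Between Circular and Elliptic Interfaces

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how fast each residual of a physics-informed neural network (PINN) can be amplified over a time interval $(0,T)$ in the heat-wave interaction system, on smooth domains in dimensions two and three. Geredeli, Rahman and Verma bound the squared energy error with a factor $T+T^2e^T$. We prove that, in the worst case over networks of unrestricted width, six of their eight residuals are amplified by exactly $T$, $T^{1/2}$ or $1$, up to constants. The other two are the interface flux residual and the initial fluid residual. Their amplification is at most of order $T^{1/4}$, and it depends on the shape of the solid. It is bounded for concentric circles or spheres. It is $T^{1/4}$, up to logarithms, for every non-circular ellipse and every prolate spheroid, however small the eccentricity. The energy estimate contains one additional computable interface term. The space-time $L^2$ error of the network outputs needs no such term: it is bounded linearly by the generalization error, with a constant independent of $T$ and of the network.

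## 1. Introduction

A wave equation immersed in a heat equation is the basic linear model of an elastic body in a viscous fluid. The fluid dissipates energy, but it damps high elastic frequencies only weakly. Zhang and Zuazua [16] showed that there is no uniform decay. Rational decay of smooth solutions was obtained in [2, 4, 16], and Avalos, Lasiecka and Triggiani [1] reached the rate $o(t^{-1})$. Rough domains and coefficients are treated in [6]. Muha, Schwarzacher and Webster [11] study resonance in an ellipse whose interface avoids the minor axis. In our setting the whole boundary of the solid is the interface.

Error estimates for PINNs rest on the stability of the underlying equation [10]. For several single linear equations, Zeinhofer, Masri and Mardal [15] use duality to obtain constants that do not depend on the network. For the heat-wave system, Geredeli, Rahman and Verma [5, Theorem 3.3] bound the squared space-time energy error by $C_{\mathcal R}(T+T^2e^T)$. Here $C_{\mathcal R}$ collects eight residuals, with coefficients that involve higher Sobolev norms of the error. They test the method on two concentric circles. This suggests two questions.

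- **[Q1]** What is the best dependence on $T$ with which each residual can enter such an estimate?
- **[Q2]** Is the concentric test geometry representative, at least of nearby geometries?

The table gives the amplification factors that we obtain (Definition 3.1).

| Residual | Any smooth geometry | Concentric balls | Non-circular ellipse, prolate spheroid |
|---|---|---|---|
| wave equation, interface velocity | $\asymp T$ | $\asymp T$ | $\asymp T$ |
| two initial conditions of the solid | $\asymp T^{1/2}$ | $\asymp T^{1/2}$ | $\asymp T^{1/2}$ |
| heat equation, outer boundary | $\asymp 1$ | $\asymp 1$ | $\asymp 1$ |
| interface flux, initial condition of the fluid | $\lesssim T^{1/4}$ | $\asymp 1$ | $T^{1/4-o(1)}$ |

This answers [Q1] up to a logarithm for estimates valid in all smooth geometries, and it answers [Q2] in the negative. The last row is the main result. We know of no earlier appearance of the exponent $1/4$ in this problem, or of its instability under perturbation of the circle.

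Heuristically, the fluid exchanges energy most efficiently with rays that meet the interface almost normally. In a disc such rays stay almost normal, so the waves that are easy to excite also leave quickly. In an ellipse a ray can start normally and then strike obliquely for a long time. We make this rigorous with Dirichlet eigenfunctions whose hyperbolic caustics meet the interface. The eigenfunction asymptotics are classical [7, 8, 13], as are the multiplier identities [9].

**Plan of the Paper.** Section 2 contains resolvent and trace estimates. Section 3 proves the bounds that hold in every geometry. Section 4 treats the test geometry and its elliptic perturbations. The Appendix collects two classical tools.

### 1.1. Description of the Coupled PDE Problem

Let $d\in\{2,3\}$, and let $\Omega_s\Subset\Omega\subset\mathbb R^d$ be bounded $C^\infty$ domains such that $\Omega_f=\Omega\setminus\overline{\Omega}_s$ is connected. Put $\Gamma_s=\partial\Omega_s$ and $\Gamma_f=\partial\Omega$. The normal $\nu$ points out of $\Omega_s$ on $\Gamma_s$ and out of $\Omega$ on $\Gamma_f$. The system is

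$$
\begin{cases}
u_t-\Delta u=f_1&\text{in }(0,T)\times\Omega_f,\\
w_{tt}-\Delta w+w=f_2&\text{in }(0,T)\times\Omega_s,\\
u=0&\text{on }(0,T)\times\Gamma_f,\\
u=w_t,\quad \partial_\nu u=\partial_\nu w&\text{on }(0,T)\times\Gamma_s,
\end{cases}\tag{1}
$$

with $(w,w_t,u)(0)$ given in $\mathbf H=H^1(\Omega_s)\times L^2(\Omega_s)\times L^2(\Omega_f)$. The vector components decouple, so we work with scalar, complex-valued functions.

Constants in $\lesssim$ and $\asymp$ depend only on the geometry. An unmarked norm is the $L^2$ norm of a function on its domain, or the $\mathbf H$ norm of a triple. Boundary $L^2$ norms are also written $\|\cdot\|_{\Gamma_s}$ and $\|\cdot\|_{\Gamma_f}$. The interior pairing $(\cdot,\cdot)$ and the boundary pairing $\langle\cdot,\cdot\rangle$ are bilinear.

## 2. Preliminaries

Consider triples $U=(y,p,v)$ with components in $H^1$ and $\Delta y,\Delta v\in L^2$. Put $\mathcal AU=(p,\Delta y-y,\Delta v)$. The *stationary problem* with data $(\Phi,b,g,h)$ is

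$$
(s-\mathcal A)U=\Phi,\qquad v|_{\Gamma_f}=b,\qquad (v-p)|_{\Gamma_s}=g,\qquad (\partial_\nu v-\partial_\nu y)|_{\Gamma_s}=h. \tag{2}
$$

Let $\mathbf A$ be the restriction of $\mathcal A$ to triples with $b=g=h=0$. It generates a contraction semigroup on $\mathbf H$ [5, Theorem 2.1], with dissipation $\|\nabla v\|^2$. Throughout,

$$
s=\sigma+i\tau,\quad 0<\sigma\le1,\qquad \omega=1+|\tau|,\qquad \rho=\min(1/\sigma,\omega),\qquad R(s)=(s-\mathbf A)^{-1}.
$$

For $\Phi\in\mathbf H$, $b,g\in H^{1/2}$ and $h\in H^{-1/2}$, problem (2) has a unique solution. It is obtained by lifting the boundary data and correcting with $R(s)$.

Let $Dg$ solve $(1-\Delta)Dg=0$ in $\Omega_s$ with trace $g$. The map $D$ is bounded from $H^{1/2}(\Gamma_s)$ to $H^1(\Omega_s)$ and from $L^2(\Gamma_s)$ to $L^2(\Omega_s)$. Let $P_\mu$ be the spectral projection of $(-\Delta_{\Gamma_s})^{1/2}$ onto $[0,\mu]$.

We call the geometry *concentric* if $\Omega_s$ and $\Omega$ are concentric balls. In that case $\mathbf H$ is the orthogonal sum of the invariant subspaces $\mathbf H_l$ given by the spherical harmonics of degree $l$.

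**Lemma 2.1.** *If $U=(y,p,v)\in D(\mathbf A)$, then $\|y+v\|_{H^{3/2}(\Gamma_s)}\lesssim\|U\|+\|\mathbf AU\|$.*

*Proof.* The right side controls $y,v$ in $H^1$ and $\Delta y,\Delta v$ in $L^2$. Let $r$ be the distance to $\Gamma_s$, and let $\chi$ be a cutoff to a collar of $\Gamma_s$. The function $r\chi v\in H^1_0(\Omega_f)$ has Laplacian in $L^2$. Hence $r\nabla^2v\in L^2$ near $\Gamma_s$.

Let $v^*$ be the reflection of $v$ along the normals. Then $\Delta v^*-(\Delta v)^*$ is bounded pointwise by the reflection of $C(r|\nabla^2v|+|\nabla v|)$, and $\partial_\nu v^*=-\partial_\nu v$. So $\chi(y+v^*)$ has Laplacian in $L^2$ and zero Neumann data. It therefore lies in $H^2(\Omega_s)$, with the required bound. ∎

The bound $\|R(s)\|\lesssim\omega$ below is, by [3], the resolvent form of the rate in [1]. We prove it because we need the accompanying trace estimates.

**Lemma 2.2.** *Let $\|\Phi\|=1$, $U=(y,p,v)=R(s)\Phi$, $N=\|U\|$ and $z=y-D\Phi_1/(s+1)$. Then $z\in H^2(\Omega_s)$, and the following hold.*

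*(a) $\|v\|_{H^1}^2\lesssim N\lesssim\rho$.*

*(b) $\|v\|\lesssim(\rho/\omega)^{1/2}$, $\ \|v\|_{\Gamma_s}\lesssim\rho^{1/2}\omega^{-1/4}$ and $\|\partial_\nu v\|_{\Gamma_f}\lesssim1$.*

*(c) $\|\partial_\nu z\|\lesssim N+1$. For a fixed $M$ and all $|\tau|\ge\frac12$, $\ N\lesssim\|P_{M\omega}\partial_\nu z\|+1$.*

*(d) In the concentric geometry $\|v\|_{\Gamma_s}\lesssim1$. If moreover $\Phi\in\mathbf H_l$, then $N\lesssim l+\omega^{1/2}$.*

*Proof.* **Part I: the fluid.** Put $\delta=1+\|v\|_{H^1}$. Dissipation gives $\sigma N^2+\|\nabla v\|^2\le N$. Hence $\sigma N\le1$ and $\|v\|_{H^1}^2\lesssim N$.

Let $\chi=\min(1,\omega^{1/2}\operatorname{dist}(\cdot,\partial\Omega_f))$. Testing $sv-\Delta v=\Phi_3$ with $\chi\bar v$ gives
$$|s|\int\chi|v|^2\lesssim\delta^2+\omega^{1/2}\delta\|v\|.$$
The trace inequality on parallel surfaces gives $\int(1-\chi)|v|^2\lesssim\omega^{-1/2}\delta\|v\|$. Consequently
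$$
\|v\|\lesssim\omega^{-1/2}\delta,\qquad \|v\|_{\Gamma_s}^2\lesssim\|v\|\,\delta\lesssim\omega^{-1/2}\delta^2. \tag{3}
$$
(For $|\tau|\le1$ these bounds are trivial.)

**Part II: the solid.** We have $(s^2+1-\Delta)y=s\Phi_1+\Phi_2$, and $sy=v+\Phi_1$ on $\Gamma_s$. Thus
$$
(s^2+1-\Delta)z=sF_1+F_2,\qquad z|_{\Gamma_s}=\frac{y+v}{s+1},
$$
where $F_1=\Phi_1-D\Phi_1$ is bounded in $H^1_0$ and $F_2=\Phi_2+\frac{s}{s+1}D\Phi_1$ is bounded in $L^2$.

Lemma 2.1 gives $\|z\|_{H^{3/2}(\Gamma_s)}\lesssim N+1$, so $z\in H^2$. In the notation of Lemma 5.1,
$$\|z\|_\omega+[z]\lesssim N+1,\qquad N\lesssim\|z\|_\omega+\delta.$$
Lemma 5.1(a) now gives the first claim in (c).

If $|\tau|\le\frac12$, then $\operatorname{Re}(s^2+1)\ge\frac34$ and $\|\partial_\nu y\|_{H^{-1/2}}=\|\partial_\nu v\|_{H^{-1/2}(\Gamma_s)}\lesssim\delta$. Testing with $\bar y$ gives $N\lesssim\delta$, hence $N\lesssim1$.

From now on let $|\tau|\ge\frac12$. Then $\|z\|_{H^{1/2}(\Gamma_s)}\lesssim\delta/\omega$, and interpolation gives $[z]\lesssim(N+1)^{3/4}$. By Lemma 5.1(b) and $\sigma N\le1$,
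$$
N\lesssim\|\partial_\nu z\|+1. \tag{4}
$$

**Part III: high tangential frequencies.** Let $\mu\ge2\omega$, and let $\varphi$ be smooth with $\|\varphi\|=1$ and $P_\mu\varphi=0$. Put $L=(1-\tau^2-\Delta_{\Gamma_s})^{1/2}$ on the range of $1-P_\mu$. In $\Omega_s$ set $\Psi=\chi(r)e^{-rL}\varphi$, where $\chi$ is now a collar cutoff. By the spectral theorem,
$$\|\Psi\|+\|r\nabla\Psi\|+\omega\|r\Psi\|\lesssim\mu^{-1/2}.$$
Test the equation for $z$ with $\Psi$. Using Hardy's inequality for $F_1$ and $\sigma\omega\|z\|\lesssim1$, we get
$$
\langle\partial_\nu z,\varphi\rangle=\int_{\Omega_s}\big(\nabla z\cdot\nabla\Psi+(1-\tau^2)z\Psi\big)+O(1).
$$
The Euclidean metric differs by $O(r)$ from the product metric of the collar. Passing to the product metric changes the integral by $O(\mu^{-1/2}\|z\|_\omega)$. Integration by parts then turns it into $\langle z,L\varphi\rangle+O(\mu^{-1/2}\|z\|)$. Therefore
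$$\|(1-P_\mu)\partial_\nu z\|\lesssim(N+1)^{3/4}+\mu^{-1/2}N.$$
Taking $\mu=M\omega$ with $M$ large and using (4) completes (c).

**Part IV: low tangential frequencies.** Let $\mu\ge\omega^{1/2}$, $\varphi=P_\mu\varphi$ and $\|\varphi\|=1$. Test the fluid equation with $\chi(\mu r)\varphi$. By (3),
$$|\langle\partial_\nu v,\varphi\rangle|\lesssim\mu^{1/2}\delta+(\omega\|v\|+1)\mu^{-1/2}\lesssim\mu^{1/2}\delta.$$
Also $|\langle\partial_\nu D\Phi_1,\varphi\rangle|\lesssim\mu^{1/2}$. Since $\partial_\nu y=\partial_\nu v$,
$$
\|P_\mu\partial_\nu z\|\lesssim\mu^{1/2}(N+1)^{1/2}. \tag{5}
$$
Together with (c) this gives $N\lesssim\omega$, which proves (a).

The first two bounds in (b) follow from (3). Since $\|v\|\lesssim1$, Caccioppoli's inequality bounds $\nabla v$ in $L^2$ away from $\Gamma_s$. For a cutoff $\chi_f$ to a neighbourhood of $\Gamma_f$, it follows that $\|(s-\Delta)(\chi_fv)\|\lesssim1$. As $\sigma>0$, we get $\|\chi_fv\|_{H^2}\lesssim1$, which completes (b).

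On $\mathbf H_l$, use (4) and (5) with $\mu=C(l+\omega^{1/2})$ to get $N\lesssim l+\omega^{1/2}$. By (3) and the trace theorem,
$$(l+\omega^{1/2})\|v\|^2_{\Gamma_s}\lesssim\delta^2\lesssim l+\omega^{1/2}.$$
Orthogonality gives (d). ∎

**Lemma 2.3.** *If $h\in L^2(\Gamma_s)$, the solution $U=(y,p,v)$ of (2) satisfies*
$$
\Big\|U+\Big(\frac{Dg}{s+1},0,0\Big)\Big\|\lesssim\rho\big(\|\Phi_1\|_{H^1}+\|\Phi_2\|+\|g\|\big)+\frac{\rho^{1/2}}{\omega^{1/4}}\|h\|+\frac{\rho^{1/2}}{\omega^{1/2}}\|\Phi_3\|+\|b\|, \tag{6}
$$
$$
\|y\|+\|v\|\lesssim\|\Phi\|+\|b\|+\|g\|+\|h\|. \tag{7}
$$
*In the concentric geometry the coefficient of $\|h\|$ in (6) can be replaced by $1$. In any geometry, if $h$ is the only nonzero datum, then*
$$
\|U\|\lesssim\sigma^{-1/2}\|h\|_{H^{-1/2}(\Gamma_s)}. \tag{8}
$$

*Proof.* Put $B(U,U')=-(y,y')_{H^1}+(p,p')+(v,v')$. For $U'=R(s)\Phi'$, Green's formula gives
$$B(U,\Phi')=B(\Phi,U')-\langle h,v'\rangle+\langle\partial_\nu y',g\rangle-\langle\partial_\nu v',b\rangle.$$
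Let $z'=y'-D\Phi_1'/(s+1)$. Since $\langle\partial_\nu D\Phi_1',g\rangle=(Dg,\Phi_1')_{H^1}$, this becomes
$$
B\Big(U+\Big(\frac{Dg}{s+1},0,0\Big),\Phi'\Big)=B(\Phi,U')-\langle h,v'\rangle+\langle\partial_\nu z',g\rangle-\langle\partial_\nu v',b\rangle. \tag{9}
$$
Lemma 2.2 yields (6) and its concentric version.

If $\Phi'=(0,0,f)$ with $\|f\|=1$, then (6) gives $\|U'\|\lesssim1$. All three traces in (9) are then bounded, which proves (7) for $v$. For $y$, combine (6) with $sy=p+\Phi_1$, $\|Dg\|\lesssim\|g\|$ and $\rho\le\omega$.

Finally, (8) follows from $\sigma\|U\|^2+\|\nabla v\|^2\le|\langle h,\bar v\rangle|$. ∎

## 3. Neural Networks for the PDE System (1)

### 3.1. Residuals and amplification factors

Let $T\ge1$. Let $X_T$ be the space of pairs $(w,u)$ with
$$w\in H^2((0,T)\times\Omega_s),\qquad u\in L^2(0,T;H^2(\Omega_f))\cap H^1(0,T;L^2(\Omega_f)).$$
We assume that the exact solution lies in $X_T$.

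As in [5], $(w_\theta,u_\theta)$ are the outputs of one feedforward network. We use the activation $\tanh$ and any fixed positive number of hidden layers. The width and the weights are unrestricted. For $\hat w=w_\theta-w$ and $\hat u=u_\theta-u$, the residuals are
$$
\begin{gathered}
\mathcal R_u=\hat u_t-\Delta\hat u,\qquad \mathcal R_w=\hat w_{tt}-\Delta\hat w+\hat w,\qquad \mathcal R_{BC}=\hat u|_{\Gamma_f},\\
\mathcal R_{IF1}=(\hat u-\hat w_t)|_{\Gamma_s},\qquad \mathcal R_{IF2}=(\partial_\nu\hat u-\partial_\nu\hat w)|_{\Gamma_s},\\
(\mathcal R_{IC1},\mathcal R_{IC2},\mathcal R_{IC3})=(\hat w,\hat w_t,\hat u)(0).
\end{gathered}
$$
Let $r_j$ be the $L^2$ norm of $\mathcal R_j$, except that $r_{IC1}$ is the $H^1$ norm. The generalization error of [5] is $E_G=(\sum_jr_j^2)^{1/2}$. Define
$$
\mathcal E=\|(\hat w,\hat w_t,\hat u)\|_{L^2(0,T;\mathbf H)},\qquad G(t)=\int_0^te^{t'-t}\mathcal R_{IF1}(t')\,dt',\qquad J=\|G\|_{L^2(0,T;H^{1/2}(\Gamma_s))}.
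$$
The term $J$ can be computed from the network alone. It supplies the half derivative that $L^2$ boundary penalties miss already in elliptic problems [12].

**Definition 3.1.** Eight weights $m_j\ge0$ are *admissible* at time $T$ if, for some $m_0<\infty$,
$$
\mathcal E\le\sum_jm_jr_j+m_0J\qquad\text{for all networks }\theta. \tag{10}
$$
The *amplification factor* $\mathfrak a_j(T)$ is the infimum of $m_j$ over all admissible weights.

Thus a lower bound on $\mathfrak a_j(T)$ holds however heavily the other terms are weighted.

### 3.2. Upper bounds

**Theorem 3.2.** *For every $T\ge1$ and every network,*
$$
\mathcal E\lesssim T(r_w+r_{IF1})+T^{1/2}(r_{IC1}+r_{IC2})+T^{1/4}(r_{IF2}+r_{IC3})+r_u+r_{BC}+J, \tag{11}
$$
$$
\|\hat u\|_{L^2((0,T)\times\Omega_f)}+\|\hat w\|_{L^2((0,T)\times\Omega_s)}\lesssim E_G. \tag{12}
$$

*Proof.* **Part I: all residuals except $\mathcal R_{IC3}$.** Take $\sigma=1/T$. Extend $U=(\hat w,\hat w_t,\hat u)$ beyond $T$ by the semigroup, and extend the residuals by zero. The Laplace transform of $U$ is $R(s)U(0)+U_*(s)$. Here $U_*$ solves (2), with data the transforms of $(0,\mathcal R_w,\mathcal R_u)$, $\mathcal R_{BC}$, $\mathcal R_{IF1}$ and $\mathcal R_{IF2}$.

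The transform of $G$ is $g/(s+1)$, and $\|DG\|_{L^2(0,T;H^1)}\lesssim J$. Moreover $\rho\le T$, $\rho^{1/2}\omega^{-1/4}\le T^{1/4}$ and $\rho\le\omega$. So (6) and Plancherel's theorem give the terms of (11) that do not involve initial data.

Contractivity gives, for every $\sigma'>0$,
$$
\int_{\mathbb R}\|R(\sigma'+i\tau)\Phi\|^2d\tau\le\frac\pi{\sigma'}\|\Phi\|^2. \tag{13}
$$
This accounts for $r_{IC1}$ and $r_{IC2}$.

**Part II: the initial fluid residual.** Let $\Phi=(0,0,u_0)$. For $n\in\mathbb Z$ put
$$s_n=1+in,\qquad \omega_n=1+|n|,\qquad \rho_n=\min(T,\omega_n).$$
For $\tau\in[n,n+1]$ we have $\|R(s)\|\lesssim\rho_n$. The resolvent identity therefore gives $\|R(s)Z\|\lesssim\|R(\rho_n^{-1}+i\tau)Z\|$ for all $Z\in\mathbf H$. By (13),
$$
\int_n^{n+1}\|R(s)Z\|^2d\tau\lesssim\rho_n\|Z\|^2. \tag{14}
$$

Let $\Delta_N$ be the Laplacian in $\Omega_f$ with the Neumann condition on $\Gamma_s$ and the Dirichlet condition on $\Gamma_f$. Put $v_n=(s_n-\Delta_N)^{-1}u_0$. Then $Z_n=R(s_n)\Phi-(0,0,v_n)$ solves (2) at $s_n$ with the single datum $g=-v_n|_{\Gamma_s}$. By (6),
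$$\|Z_n\|\lesssim\|v_n\|_{\Gamma_s}+\omega_n^{-1}\|v_n\|_{H^1},\qquad \|R(s)(0,0,v_n)\|\lesssim\|v_n\|.$$
Write $R(s)\Phi=(1+(s_n-s)R(s))R(s_n)\Phi$ and apply (14). This yields
$$
\int_{\mathbb R}\|R(s)\Phi\|^2d\tau\lesssim\sum_n\big(\|v_n\|_{H^1}^2+\rho_n\|v_n\|_{\Gamma_s}^2\big). \tag{15}
$$

Decompose $u_0=\sum_{k\ge0}u^k$ according to the spectral intervals $[2^k,2^{k+1})$ of $1-\Delta_N$. The $k$-th piece of $v_n$ has $L^2$ norm $\lesssim\|u^k\|/(\omega_n+2^k)$. Its $H^1$ norm and its trace are larger by factors of order at most $2^{k/2}$ and $2^{k/4}$. Apply Cauchy–Schwarz to the traces with weights $(2^k/\omega_n)^{1/4}+(\omega_n/2^k)^{1/4}$. We obtain
$$
\sum_n\big(\|v_n\|_{H^1}^2+\omega_n^{1/2}\|v_n\|_{\Gamma_s}^2\big)\lesssim\sum_{k,n}\frac{2^k+\omega_n^{1/4}2^{3k/4}+\omega_n^{3/4}2^{k/4}}{(\omega_n+2^k)^2}\|u^k\|^2\lesssim\|u_0\|^2. \tag{16}
$$
Since $\rho_n\le T^{1/2}\omega_n^{1/2}$, the right side of (15) is $O(T^{1/2}\|u_0\|^2)$. This proves (11).

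**Part III: the $L^2$ error.** Apply (7) to $U_*$ and to the second term of
$$R(s)U(0)=R(s+1)U(0)+R(s)R(s+1)U(0).$$
By (13), $\int\|R(s+1)U(0)\|^2d\tau\le\pi\|U(0)\|^2$. Plancherel's theorem gives (12). ∎

### 3.3. Lower bounds

The next lemma turns stationary solutions into lower bounds for networks.

**Lemma 3.3.** *Suppose that (10) holds, and let $\sigma=1/T$.*

*(a) Let $j$ be an initial residual. If $\Phi\in H^1_0\times L^2\times L^2$ vanishes outside the corresponding component, then*
$$\int_{\mathbb R}\|R(s)\Phi\|^2d\tau\lesssim m_j^2\|\Phi\|^2.$$

*(b) Let $j$ be $w$, $IF1$ or $IF2$. Let $U$ solve (2) with a single smooth datum $f$, in the position $\Phi_2$, $g$ or $h$ respectively. Then*
$$\|U\|\lesssim m_j\|f\|+m_0\omega^{-1}\|f\|_{H^{1/2}}.$$
*The last term occurs only for $j=IF1$. In the other two cases $f\in L^2$ suffices.*

*Proof.* Shallow $\tanh$ networks are dense in $C^2$ on compact sets [14, Theorem 4.1]. Further layers can approximate the identity through $\tanh(\epsilon x)/\epsilon$. Smooth pairs are dense in $X_T$, and every term of (10) is continuous on $X_T$. Hence (10) holds for all $(\hat w,\hat u)\in X_T$, up to a factor $2$ for complex pairs.

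(a) By density, take $\Phi$ smooth and compactly supported. Then $(y,p,v)=e^{\mathbf At}\Phi$ is continuous with values in $D(\mathbf A)$. By Lemma 2.1, $(y_t+y)|_{\Gamma_s}$ is continuous in $H^{3/2}$, and $y(0)|_{\Gamma_s}=0$. So the traces of $y$ and $v$ are both continuous in $H^{3/2}$. Elliptic regularity gives $(y,v)\in X_T$.

Now apply (10). Since the energy is nonincreasing,
$$\int_0^\infty e^{-2t/T}\|e^{\mathbf At}\Phi\|^2dt\lesssim\mathcal E^2\lesssim m_j^2\|\Phi\|^2.$$
Plancherel's theorem gives (a).

(b) Fix a nonzero $\chi\ge0$ in $C_c^\infty(0,\frac12)$. Let $V(t)$ solve the evolution problem whose only residual is $\mathcal R_j=e^{i\tau t}\chi(t/T)f$. After subtracting a smooth fluid function that carries the boundary data, the argument in (a) shows that this solution lies in $X_T$.

We have $r_j\lesssim T^{1/2}\|f\|$. If $j=IF1$, integration by parts gives $J\lesssim T^{1/2}\omega^{-1}\|f\|_{H^{1/2}}$. Otherwise $J=0$. The Laplace transform of $V$ at $s$ is $cTU$ with a fixed $c>0$. As $\|V(t)\|$ is nonincreasing for $t\ge T/2$,
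$$T\|U\|\lesssim\int_0^\infty e^{-t/T}\|V(t)\|\,dt\lesssim T^{1/2}\mathcal E.$$
Applying (10) gives (b). ∎

**Theorem 3.4.** *In every geometry of Section 1.1, for all large $T$,*
$$
\mathfrak a_w\asymp\mathfrak a_{IF1}\asymp T,\qquad \mathfrak a_{IC1}\asymp\mathfrak a_{IC2}\asymp T^{1/2},\qquad \mathfrak a_u\asymp\mathfrak a_{BC}\asymp1,\qquad 1\lesssim\mathfrak a_{IF2},\,\mathfrak a_{IC3}\lesssim T^{1/4}.
$$

*Proof.* The upper bounds are (11). For the four constant lower bounds, use a fixed solution with a single smooth residual, compactly supported in $0<t<1$ or, for $IC3$, in $\Omega_f$.

Let $\varphi$ be a real normalized Dirichlet eigenfunction, $(1-\Delta)\varphi=\lambda^2\varphi$ in $\Omega_s$. By Lemma 5.1, $\psi=\lambda^{-1}\partial_\nu\varphi$ satisfies $\|\psi\|\asymp1$. Let $\sigma=1/T$ and $|\tau-\lambda|\le\sigma$. Then $\beta=s+\lambda^2/s$ is $O(1/T)$.

The triples $(\varphi/s,\varphi,0)$ and $(\varphi/\lambda,-\lambda\varphi/s,0)$ solve (2) with $\Phi=\beta(0,\varphi,0)$ and $\Phi=\beta(\varphi/\lambda,0,0)$ respectively. In both cases $b=g=0$ and $\|h\|\lesssim1$. By (6), the contribution of $h$ is $O(T^{1/2}\lambda^{-1/4})$. Hence, for $\lambda$ large in terms of $T$,
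$$\|R(s)(0,\varphi,0)\|\gtrsim T,\qquad \|R(s)(\varphi/\lambda,0,0)\|\gtrsim T.$$
These bounds hold on a $\tau$-interval of length $2/T$. Lemma 3.3 gives the claims for $w$, $IC1$ and $IC2$.

For $IF1$, take $\Phi'=(0,\varphi,0)$ in (9). By Lemma 2.2(c), $q=P_{M\omega}\partial_\nu z'$ satisfies $\|q\|\gtrsim T$. By (9), the solution with the single datum $g=\bar q/\|q\|$ has norm at least $\|q\|$. Since $\|g\|_{H^{1/2}}\lesssim\omega^{1/2}$, Lemma 3.3 gives $T\lesssim m_{IF1}+m_0\omega^{-1/2}$. Let $\lambda\to\infty$. ∎

**Remark 3.5.** In the proof of [5, Theorem 3.3], the boundary residuals are multiplied by constants controlled by
$$K=\|\hat u\|_{L^2H^2}+\|\hat w\|_{L^2H^2}+\|\hat w_t\|_{L^2H^1}.$$
On $\Gamma_s$ we have $G=e^{-t}*(\hat u+\hat w)-\hat w+e^{-t}\hat w(0)$. Pairing with $G$ in $L^2H^{1/2}$ gives $J^2\lesssim Kr_{IF1}+r_{IC1}^2$. Also $r_{BC}\lesssim K$. So, with $K$ as the constant in $C_{\mathcal R}$, estimate (11) implies $\mathcal E^2\lesssim T^2C_{\mathcal R}$. The example for $\mathcal R_w$ shows that $T^2$ cannot be lowered.

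## 4. The Test Geometry and Its Elliptic Perturbations

### 4.1. Concentric balls

**Theorem 4.1.** *In the concentric geometry, (11) holds with $T^{1/4}$ replaced by $1$. In particular, $\mathfrak a_{IF2}\asymp\mathfrak a_{IC3}\asymp1$.*

*Proof.* For $IF2$, use the concentric version of (6).

For $IC3$, repeat Part II of the proof of Theorem 3.2 on $\mathbf H_l$ with $\rho_n=\min(T,\omega_n,l+\omega_n^{1/2})$. Lemma 2.2(d) allows this choice. Since $l\|v_n\|_{\Gamma_s}^2\lesssim\|v_n\|_{H^1}^2$, estimate (16) bounds (15) by $C\|u_0\|^2$. Sum over $l$. ∎

### 4.2. Ellipses and prolate spheroids

For $c_0,\varrho_0>0$ let
$$
\Omega_s=\Big\{(x_1,x')\in\mathbb R\times\mathbb R^{d-1}:\ \frac{x_1^2}{\cosh^2\varrho_0}+\frac{|x'|^2}{\sinh^2\varrho_0}<c_0^2\Big\}. \tag{17}
$$
Up to rigid motions, these are all non-circular ellipses and all prolate spheroids. The outer domain $\Omega$ is arbitrary.

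**Theorem 4.2.** *For the solid (17) and all large $T$,*
$$
\mathfrak a_{IF2}(T)\gtrsim\frac{T^{1/4}}{(\log T)^{3/4}},\qquad \mathfrak a_{IC3}(T)\gtrsim\frac{T^{1/4}}{(\log T)^{1/2}}.
$$

Use the coordinates $x_1=c_0\cosh\varrho\cos\vartheta$ and $|x'|=c_0\sinh\varrho\sin\vartheta$. Call a function *symmetric* if it depends only on $|x_1|$ and $|x'|$. For such functions we may take $0\le\vartheta\le\pi/2$. Put $\varpi=\sin^{d-2}\vartheta$.

The symmetric functions have an orthonormal basis of Dirichlet eigenfunctions $\varphi_k=M_k(\varrho)\Theta_k(\vartheta)$ of $1-\Delta$, with eigenvalues $\lambda_k^2$. With $\kappa_k=c_0(\lambda_k^2-1)^{1/2}$ and a separation constant $\alpha_k$, the factors solve
$$
\begin{aligned}
&(\varpi\Theta')'+\kappa^2(\alpha-\cos^2\vartheta)\varpi\Theta=0,&&\Theta'(0)=\Theta'(\pi/2)=0,\\
&(\sinh^{d-2}\!\varrho\;M')'+\kappa^2(\cosh^2\varrho-\alpha)\sinh^{d-2}\!\varrho\;M=0,&&M'(0)=M(\varrho_0)=0.
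\end{aligned}\tag{18}
$$
We index them by $k=(n_1+\frac14,n_2+\frac d4)$, where $n_1$ and $n_2$ count the interior zeros of $\Theta$ and $M$. For $0<\alpha_k<1$, the angular equation has the turning point $\vartheta_k=\arccos\sqrt{\alpha_k}$.

Normalize $\int\Theta_k^2\varpi=1$ and put $\psi_k=\lambda_k^{-1}\partial_\nu\varphi_k$. Since $\|\psi_k\|\asymp1$, for symmetric $f$ we have
$$
\langle\psi_k,f\rangle=c_k\int_0^{\pi/2}\Theta_kf\,\varpi\,d\vartheta,\qquad |c_k|\asymp1. \tag{19}
$$

The first lemma shows that these modes are only weakly damped.

**Lemma 4.3.** *Uniformly for $\alpha_k$ in a compact subset of $(0,1)$ and large $\lambda_k$,*
$$
|\langle\psi_k,f\rangle|^2\lesssim\lambda_k^{-1}\|f\|\,\|f\|_{H^1(\Gamma_s)},\qquad \|\psi_k\|^2_{H^{-1/2}(\Gamma_s)}\lesssim\lambda_k^{-1}\log\lambda_k.
$$

*Proof.* By averaging, assume that $f$ is smooth and symmetric, with $\|f\|=1$. Put $n=\|f\|_{H^1}$ and $\kappa=\kappa_k$. We may assume that $n/\kappa$ is small, since otherwise the first claim is trivial. For $\vartheta\ge\vartheta_k/2$ we have $|f|\lesssim n^{1/2}$.

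Put $x=|\vartheta-\vartheta_k|$ and $x_0=\max((n/\kappa)^2,\kappa^{-2/3})$. By Lemma 5.2(b),
$$\int_{x\le2x_0}|\Theta_kf|\varpi\lesssim\min\big(x_0^{1/4},\,x_0^{3/4}n^{1/2}\big)\lesssim(n/\kappa)^{1/2}.$$
Let $\chi$ vanish for $x\le x_0$ and equal $1$ for $x\ge2x_0$, with $|\chi'|\lesssim1/x_0$. Put $V=\alpha_k-\cos^2\vartheta$, so that $|V|\asymp x$. By (18) and Lemma 5.2(b),
$$
\begin{aligned}
\Big|\int\Theta_k\chi f\varpi\Big|=\kappa^{-2}\Big|\int\Theta_k'\Big(\frac{\chi f}V\Big)'\varpi\Big|
&\lesssim\kappa^{-1}\int_{x\ge x_0}\big(x^{-3/4}|f'|+x^{-7/4}|f|\big)\varpi\\
&\lesssim\kappa^{-1}\big(x_0^{-1/4}n+x_0^{-3/4}n^{1/2}\big)\lesssim(n/\kappa)^{1/2}.
\end{aligned}
$$
This proves the first bound.

Apply it to $f=(P_{2\mu}-P_\mu)\psi_k$ to get $\|f\|^2\lesssim\mu/\lambda_k$, and likewise to $P_1\psi_k$. Each dyadic $\mu\le\lambda_k$ thus contributes $O(1/\lambda_k)$ to $\|\psi_k\|_{H^{-1/2}}^2$. All higher frequencies together also contribute $O(1/\lambda_k)$. ∎

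The second lemma finds many modes with almost the same turning point and well separated frequencies.

**Lemma 4.4.** *There are $\eta>0$ and a compact interval $I\subset(0,\pi/2)$ with the following property. Let $\Lambda$ be large, $0<\varepsilon\le1$ and $\ell=\eta\Lambda^{-1/2}$. Put*
$$\mathcal N(k)=\{j\ne k:\ |\lambda_j-\lambda_k|\le1,\ |\alpha_j-\alpha_k|\le4\ell\}.$$
*Then there are $\lambda_*\asymp\Lambda$, $\vartheta_*\in I$ and a set $\mathcal K$ of indices with $\#\mathcal K\gtrsim\varepsilon\Lambda^{3/2}$, such that every $k\in\mathcal K$ satisfies*
$$
\lambda_k\asymp\Lambda,\qquad|\lambda_k-\lambda_*|\le\varepsilon\Lambda,\qquad|\vartheta_k-\vartheta_*|\le\ell,\qquad\sum_{j\in\mathcal N(k)}|\lambda_j-\lambda_k|^{-2}\lesssim\Lambda. \tag{20}
$$

*Proof.* Let $S_1,S_2$ be the actions of Lemma 5.2. Their derivatives are
$$
S_1'=\frac12\int_0^{\pi/2}\frac{dt}{\sqrt{1-\alpha\sin^2t}},\qquad S_2'=-\frac12\int_0^{\varrho_0}\frac{d\varrho}{\sqrt{\cosh^2\varrho-\alpha}}.
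$$
So $(\kappa,\alpha)\mapsto\kappa(S_1,S_2)/\pi$ is a diffeomorphism onto an open cone. The first component of its inverse is a smooth function $F$, homogeneous of degree one. By Lemma 5.2(a), $\kappa_k=F(k)+O(1/|k|)$ on closed subcones.

The ratio $-S_2'/S_1'$ tends to $\frac2\pi\int_0^{\varrho_0}\operatorname{sech}\varrho\,d\varrho<1$ as $\alpha\to0$. It tends to $1$ as $\alpha\to1$, because both $S_1'$ and $-S_2'$ are asymptotic to $\frac14\log\frac1{1-\alpha}$. Hence the curve $\{F=1\}$ has nonzero curvature somewhere. Near such a point,
$$\nabla^2F(k)=c_F(k)\,|k|^{-3}\,k^\perp\otimes k^\perp,$$
where $c_F\ne0$ is homogeneous of degree zero.

Take a small fixed square $Q$ about this point. The vectors $\nabla F(k)$ and $k^\perp$ are independent, since $\nabla F\cdot k=F>0$. For $\xi\in\mathbb Z^2$ with $0<|\xi|\le\Lambda^{1/2}$, put $F_\xi(k)=F(k+\xi)-F(k)$. If $Q$ is small enough, then for each $\xi$ one of the following holds throughout $\Lambda Q$:
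$$|F_\xi|\gtrsim|\xi|,\qquad\text{or}\qquad|\partial_{k_1}F_\xi|\asymp|\xi|/\Lambda.$$
In the second case, the sum of $\min(1,\Lambda^{-1}F_\xi^{-2})$ along a lattice row of $\Lambda Q$ is $O(1+\Lambda^{1/2}/|\xi|)$. Each row has $\asymp\Lambda$ points. Consequently, for $0<\eta_1\le1$, the average over the indices $k\in\Lambda Q$ of
$$\Sigma(k)=\sum_{0<|\xi|\le\eta_1\Lambda^{1/2}}\min\big(1,\Lambda^{-1}F_\xi(k)^{-2}\big)$$
is $O(\eta_1+\Lambda^{-1}\log\Lambda)$.

Fix $\eta_1$ so that this average is below $\frac12$ for large $\Lambda$. Then $\Sigma(k)<1$ for $\gtrsim\Lambda^2$ indices. For these indices all $|F_\xi(k)|$ in the sum exceed $\Lambda^{-1/2}$, and $\sum_\xi F_\xi(k)^{-2}<\Lambda$. In particular, $|\lambda_{k+\xi}-\lambda_k|\gtrsim|F_\xi(k)|$.

If $j\in\mathcal N(k)$, Lemma 5.2(a) gives $|j-k|\lesssim1+\Lambda\ell$. For small $\eta$ this implies $|j-k|\le\eta_1\Lambda^{1/2}$, which proves the last bound in (20).

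Finally, cover the range of $(\lambda_k,\vartheta_k)$ by $O(\varepsilon^{-1}\Lambda^{1/2})$ cells of size $\varepsilon\Lambda\times\ell$. Take a cell that contains the largest number of these indices. ∎

***Proof of Theorem 4.2.*** Put
$$\sigma=1/T,\qquad\Lambda=C_*T\log T,\qquad\varepsilon=C_*^{-1}(T/\Lambda)^{1/2},$$
where $C_*\ge1$ is fixed in Part III. Until then, constants do not depend on $C_*$, and $T$ is large in terms of $C_*$. Apply Lemma 4.4.

Fix $\chi\in C_c^\infty(-2,2)$ equal to $1$ on $[-1,1]$. Define the symmetric function
$$a=\Lambda^{1/4}\chi\big((\vartheta-\vartheta_*)/\ell\big)\quad\text{on }\Gamma_s.$$
It satisfies $\|a\|\asymp1$ and $\|a\|_{H^1}\lesssim\Lambda^{1/2}$. Let $k\in\mathcal K$ and $|\tau-\lambda_k|\le\sigma$.

**Part I: the modes excited by $a$.** We claim that
$$
\begin{aligned}
&|\langle\psi_k,a\rangle|\asymp\Lambda^{-1/4},\\
&|\langle\psi_j,a\rangle|\lesssim\Lambda^{-1/4}&&\text{for }j\in\mathcal N(k),\\
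&|\langle\psi_j,a\rangle|\lesssim\Lambda^{-10}&&\text{for all other }j\text{ with }|\lambda_j-\lambda_k|\le1.
\end{aligned}\tag{21}
$$
The second line is Lemma 4.3.

For the third line, $V_j=\alpha_j-\cos^2\vartheta$ satisfies $|V_j|\ge\ell$ on the support of $a$. By (18), replacing $a$ with $-\kappa_j^{-2}\varpi^{-1}(\varpi(a/V_j)')'$ leaves the integral (19) unchanged. Each such replacement gains a factor $\Lambda^{-2}\ell^{-3}\asymp\Lambda^{-1/2}$, and we iterate.

For the first line, insert Lemma 5.2(c) in (19) and substitute $x=\kappa_k^{2/3}\zeta_k(\vartheta)$. Up to an error $O(\Lambda^{-1})$, the integral becomes
$$\Lambda^{1/4}\kappa_k^{-1/2}\int A(x)\operatorname{Ai}(-x)\,dx.$$
Here $|A(0)|\asymp1$, $|A'|\lesssim\Lambda^{-1/6}$, and $A$ is supported in $|x|\lesssim\Lambda^{1/6}$. The Airy function has improper integral $1$, and its tail integrals are $O((1+|x|)^{-3/4})$. Integration by parts on each half-line gives
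$$\int A(x)\operatorname{Ai}(-x)\,dx=A(0)+O(\Lambda^{-1/8}).$$
This proves (21).

**Part II: the response of the solid.** Let $Y$ solve $(s^2+1-\Delta)Y=0$ in $\Omega_s$ with trace $a$. It is symmetric, and Green's formula gives
$$(Y,\varphi_j)=-\frac{\lambda_j\langle\psi_j,a\rangle}{s^2+\lambda_j^2}.$$
Write $Y=\gamma\varphi_k+Y^\flat$ with $Y^\flat\perp\varphi_k$. By (21),
$$|\gamma|\asymp T\Lambda^{-1/4}.$$
The coefficients of $Y^\flat$ fall into three groups.

- For $|\lambda_j-\lambda_k|>1$, they are bounded by a constant times the coefficients of the solution with $s$ replaced by $1+i\lambda_k$. By Lemma 5.1(c), that solution has $L^2$ norm $O(1)$.
- For $j\in\mathcal N(k)$, (20) gives $|\lambda_j-\lambda_k|\gtrsim\Lambda^{-1/2}$, which is much larger than $\sigma$. By (20) and (21), the squares of these coefficients sum to $O(\Lambda^{1/2})$.
- The remaining $O(\Lambda^d)$ coefficients are each $O(T\Lambda^{-10})$.

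Hence $\|Y^\flat\|\lesssim\Lambda^{1/4}$.

The function $Y^\flat$ has trace $a$, and $(s^2+1-\Delta)Y^\flat=\lambda_k\langle\psi_k,a\rangle\varphi_k$ has norm $O(\Lambda^{3/4})$. Green's formula gives $\|\nabla Y^\flat\|^2\lesssim\Lambda^{5/2}+\|\partial_\nu Y^\flat\|$. Together with Lemma 5.1(a), this yields
$$
\|\partial_\nu Y^\flat\|\lesssim\Lambda^{5/4}. \tag{22}
$$

**Part III: coupling to the fluid.** Extend $a$ constantly along the normals, and let $r$ be the distance to $\Gamma_s$. In $\Omega_f$ put
$$\Psi=a\,\chi(\Lambda^{1/2}r),\qquad u_0=(i\lambda_*-\Delta)\Psi.$$
Then $\|\Psi\|\lesssim\Lambda^{-1/4}$, $\|u_0\|\lesssim\Lambda^{3/4}$ and $\partial_\nu\Psi=0$. The function $u_0$ depends neither on $k$ nor on $\tau$.

The triple $W=(Y/s,Y,\Psi)$ has norm at least $|\gamma|$. It solves (2) with $b=g=0$ and
$$\Phi=(0,0,u_0)+(s-i\lambda_*)(0,0,\Psi),\qquad h=-\frac{\gamma\lambda_k}s\psi_k-\frac1s\partial_\nu Y^\flat.$$
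Apply (6) to the second part of $\Phi$. Apply (8) and Lemma 4.3 to the first part of $h$. Apply (6) and (22) to the second part of $h$. This gives
$$
\begin{aligned}
\|W-R(s)(0,0,u_0)\|&\lesssim\varepsilon\Lambda\Big(\frac T\Lambda\Big)^{1/2}\Lambda^{-1/4}+|\gamma|\Big(\frac{T\log\Lambda}\Lambda\Big)^{1/2}+T^{1/2}\\
&\lesssim\big(C_*^{-1}+C_*^{-1/2}+o(1)\big)|\gamma|.
\end{aligned}
$$
Fix $C_*$ large. We conclude that
$$
\|R(s)(0,0,u_0)\|\gtrsim T\Lambda^{-1/4}\gtrsim\frac T\Lambda\|u_0\|\qquad\text{whenever }k\in\mathcal K,\ |\tau-\lambda_k|\le1/T. \tag{23}
$$

**Part IV: the two residuals.** If $j,k\in\mathcal K$ are distinct, then either $|\lambda_j-\lambda_k|>1$ or $j\in\mathcal N(k)$. So the intervals in (23) are disjoint. Lemma 3.3(a) gives
$$m_{IC3}^2\gtrsim\varepsilon\Lambda^{3/2}\cdot\frac1T\cdot\frac{T^2}{\Lambda^2}\asymp\frac{T^{3/2}}\Lambda\asymp\frac{T^{1/2}}{\log T}.$$

Now fix one $s$ as in (23). Let $v_D\in H^1_0(\Omega_f)$ solve $(s-\Delta)v_D=u_0$. Then $\|v_D\|_{H^n}\lesssim\Lambda^{n/2-1}\|u_0\|$ for $n=0,1,2$. The trace inequality gives $\|\partial_\nu v_D\|_{\Gamma_s}\lesssim\Lambda^{-1/4}\|u_0\|$.

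The triple $R(s)(0,0,u_0)-(0,0,v_D)$ solves (2) with the single datum $h=-\partial_\nu v_D$. By (23), its norm is $\gtrsim(T/\Lambda)\|u_0\|$. Lemma 3.3(b) gives
$$m_{IF2}\gtrsim T\Lambda^{-3/4}\asymp T^{1/4}(\log T)^{-3/4}.\qquad∎$$

**Remark 4.5.** The proofs also give a statement about the exact dynamics. The quantity
$$\sup_{\|u_0\|=1}\int_0^T\|e^{\mathbf At}(0,0,u_0)\|^2dt$$
is bounded in the concentric geometry. For the solids (17) and large $T$, it lies between $cT^{1/2}/\log T$ and $CT^{1/2}$. We do not close this logarithmic gap, and we do not classify the shapes for which the quantity is bounded.

## 5. Appendix

The first lemma is a form of Rellich's identity; compare [9].

**Lemma 5.1.** *Let $0\le\sigma\le1$. Let $z\in H^2(\Omega_s)$ solve $(s^2+1-\Delta)z=sF_1+F_2$, with $F_1\in H^1_0$ and $F_2\in L^2$. Put*
$$\|z\|_\omega=\|\nabla z\|+\omega\|z\|,\qquad[z]=\|z\|_{H^1(\Gamma_s)}+\omega\|z\|_{\Gamma_s}+\|F_1\|_{H^1}+\|F_2\|.$$

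*(a) $\|\partial_\nu z\|\lesssim\|z\|_\omega+[z]$.*

*(b) $\|z\|_\omega\lesssim\|\partial_\nu z\|+[z]+\sigma\|z\|_\omega$.*

*(c) If $\sigma=1$ and $F_1=F_2=0$, then $\|z\|_\omega\lesssim[z]$.*

*Proof.* Write $-\Delta z-Ez=f$, where $E=\tau^2-1$ and $f=sF_1+F_2-(\sigma^2+2i\sigma\tau)z$. For a smooth real vector field $X$, the divergence theorem gives
$$
\begin{aligned}
&\int_{\Gamma_s}\Big(2\operatorname{Re}(\partial_\nu z\,X\!\cdot\!\nabla\bar z)+(X\!\cdot\!\nu)(E|z|^2-|\nabla z|^2)\Big)\\
&\quad=\int_{\Omega_s}\Big(2\operatorname{Re}\sum_{j,n}\partial_jX_n\,\partial_jz\,\partial_n\bar z+\operatorname{div}X\,(E|z|^2-|\nabla z|^2)-2\operatorname{Re}(f\,X\!\cdot\!\nabla\bar z)\Big).
\end{aligned}
$$
Integrate by parts in the $F_1$ term. Then $\int fX\cdot\nabla\bar z$ and $\int f\bar z$ are both $O\big(([z]+\sigma\|z\|_\omega)\|z\|_\omega\big)$.

Taking $X=\nu$ on $\Gamma_s$ gives (a).

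For (b), take $X=x$ and use Green's identity
$$\|\nabla z\|^2-E\|z\|^2=\operatorname{Re}\langle\partial_\nu z,\bar z\rangle+\operatorname{Re}(f,\bar z).$$
The interior quadratic terms reduce to $2\|\nabla z\|^2$, which bounds $\|\nabla z\|$. Green's identity then bounds $|E|\|z\|^2$, and $\|z\|\lesssim\|\nabla z\|+\|z\|_{\Gamma_s}$.

For (c), multiplication by $\overline{sz}$ gives $\|z\|_\omega^2\lesssim\|\partial_\nu z\|\,[z]$. Now use (a). ∎

The second lemma records the classical asymptotics for (18); see [8] and [7, Section 3] for the ellipse. For $0<\alpha<1$ put
$$
S_1(\alpha)=\int_{\arccos\sqrt\alpha}^{\pi/2}\sqrt{\alpha-\cos^2\vartheta}\,d\vartheta,\qquad S_2(\alpha)=\int_0^{\varrho_0}\sqrt{\cosh^2\varrho-\alpha}\,d\varrho.
$$

**Lemma 5.2.** *Each pair $(n_1,n_2)$ labels exactly one mode of (18). The following hold uniformly for $\alpha_k$ in a compact subset of $(0,1)$ and large $\kappa=\kappa_k$.*

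*(a) $\pi k=\kappa(S_1(\alpha_k),S_2(\alpha_k))+O(1/\kappa)$. Conversely, if $k$ is large and its direction is that of $(S_1(\alpha),S_2(\alpha))$ with $\alpha$ in a compact subset of $(0,1)$, then $\alpha_k$ lies in a slightly larger compact subset.*

*(b) With $x=|\vartheta-\vartheta_k|+\kappa^{-2/3}$, we have $|\Theta_k|\lesssim x^{-1/4}$ and $|\Theta_k'|\lesssim\kappa x^{1/4}$.*

*(c) In a fixed neighbourhood of $\vartheta_k$,*
$$\Theta_k=\kappa^{1/6}b_k(\vartheta)\operatorname{Ai}\big(-\kappa^{2/3}\zeta_k(\vartheta)\big)+O(\kappa^{-5/6}).$$
*Here $b_k$ and $\zeta_k$ have uniformly bounded derivatives, $|b_k|\asymp\zeta_k'\asymp1$, and $\zeta_k(\vartheta_k)=0$.*

*Proof.* The labelling is Klein's oscillation theorem. To see it, regard $\kappa^2\alpha$ as the eigenvalue of each equation, as a function of $\kappa^2$. An angular branch starts at a nonnegative value and has slope below $1$. A radial branch starts at a negative value, has slope above $1$, and grows like $\kappa^2\cosh^2\varrho_0$. So the two branches cross exactly once.

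Fix $\vartheta_0>0$ below all the turning points considered. On $[\vartheta_0,\pi/2]$, the function $\varpi^{1/2}\Theta$ solves an equation with one simple turning point and a bounded smooth perturbation. Define $\zeta$ by $\zeta(\zeta')^2=\alpha-\cos^2\vartheta$ and $\zeta(\vartheta_k)=0$. By [13, Chapter 11, §3], there are two solutions approximated by
$$(\zeta')^{-1/2}\operatorname{Ai}(-\kappa^{2/3}\zeta)\qquad\text{and}\qquad(\zeta')^{-1/2}\operatorname{Bi}(-\kappa^{2/3}\zeta).$$
The errors, also for first derivatives, are $O(1/\kappa)$ relative to the Airy envelopes.

On $[0,\vartheta_k]$, equation (18) shows that $\Theta$ has no zero and $\Theta'/\Theta\ge0$. Hence at $\vartheta_0$ the Bi component is at most a constant times the Ai component. The Bi component is therefore exponentially small throughout. So are $\Theta$ and $\Theta'$ on $[0,\vartheta_0]$. The standard Airy bounds give (b) and (c). The condition at $\pi/2$ gives $\kappa S_1=\pi(n_1+\frac14)+O(1/\kappa)$.

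The radial equation has no turning point. For $d=2$ use the Liouville–Green approximation [13, Chapter 6]. For $d=3$ use the uniform approximation by the Bessel function $J_0$ [13, Chapter 12]. Both have phase error $O(1/\kappa)$, and they give $\kappa S_2=\pi(n_2+\frac d4)+O(1/\kappa)$.

The converse in (a) follows from Sturm comparison. For fixed $\kappa$, the angular zero count increases with $\alpha$ and the radial count decreases, while $S_1/S_2$ is strictly increasing. ∎
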